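# A Short Proof of the Guarantees for Sample Average Approximation with Covariate Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs whose scenarios are built from a regression model and its rescaled residuals. Kannan, Bayraksan, and Luedtke proved that the resulting sample average approximation (SAA) is consistent and asymptotically optimal and has a finite sample guarantee. We give a short, self-contained proof under their hypotheses, allowing heteroscedastic errors and dependent data. Up to a shift, each scenario is a product of three factors, and the hypotheses on the regression say that the shift and each factor are estimated well. Telescoping this product gives one inequality, valid on every sample path, from which each guarantee follows in a few lines. The argument also yields their convergence rates and jackknife results, and it shows that second moments suffice where fourth moments were assumed.

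**Key words:** stochastic programming, covariates, regression residuals, sample average approximation, heteroscedasticity, jackknife

## 1 Introduction

We consider a decision-maker who observes covariates $X=x$ and must choose $z\in\mathcal Z$ before the uncertain parameters $Y$ are revealed. For example, production may be planned after seeing a weather forecast but before seeing demand. Given a cost function $c$, the problem is

$$\min_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X=x]. \tag{SP}$$

The conditional distribution is unknown, and only past observations of $(Y,X)$ are available. The *empirical residuals-based SAA* (ER-SAA) fits a regression model to these observations and forms scenarios by adding rescaled residuals to the prediction at $x$.

The main theorem of Kannan, Bayraksan, and Luedtke [4, Theorem 5] states that the optimal value and solutions of the ER-SAA converge to those of (SP). Its finite sample counterpart is [4, Theorem 8]. The purpose of this paper is to give a simpler proof of both.

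The simplification comes from the choice of variables. We work with the unscaled errors $y^i-f^*(x^i)$ and treat the inverse of the scale matrix as a separate variable. The estimated and ideal scenarios are then values of the same cubic polynomial at two points, and the regression error is the distance between these points. It remains only to observe that the polynomial is Lipschitz on bounded sets.

### 1.1 Relation to existing literature

Residuals-based scenarios were proposed by Ban et al. [1] and Deng and Sen [2]. The analysis in [4] builds on the report [5]. It bounds the mean scenario error by a sum of four terms involving nine random quantities. Consistency follows by treating these terms separately and then arguing by contradiction along a subsequence. The finite sample guarantee needs a separate tail computation for each term, with its own thresholds. Together, the two theorems rest on five lemmas and a proposition. The report [5, Section 3.1] also gives bounds that use only second moments of the errors, under different conditions on the scale estimate. All our numbering and comparisons refer to the July 2022 preprint of [4], not its journal version.

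Related analyses avoid the heteroscedastic estimate or assume more. Kannan et al. [6] and Zhu et al. [12] use Wasserstein distances for homoscedastic models. Sun and Yu [10] treat decision-dependent uncertainty with a uniformly consistent regression estimate. Otero and Demeulemeester [8] allow general scenario transformations, but use an independent fitting sample and take convergence of the transformation error as a hypothesis.

We keep the comparison with a full-information SAA from [4]. Pairing each residual with its true error goes back at least to Freedman [3], and telescoping is the textbook way to estimate a multilinear map. The passage from objectives to solutions (Lemma 2) is classical; see [9, Section 5.1], [11, Theorem 5.7], [4, Lemma 10], and [7, Theorem 4.1]. Our proof departs from [4, 5] in two ways. It replaces their scenario estimate by Lemma 1, and it completes the estimates before taking any probabilities. The term-by-term tail computations and the subsequence argument are then unnecessary. No result from these references is used in our proofs.

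### 1.2 Summary of main contributions

1. We derive consistency, asymptotic optimality, and the finite sample guarantee of [4] from one pathwise inequality (Lemma 1 and Theorems 3 and 6).
2. We obtain the convergence rate, convergence on average over the covariates, and both jackknife variants by the same argument.
3. We weaken the fourth moment hypotheses for the ER-SAA to two second moment conditions, and show that neither condition can be dropped.

## 2 The data-driven SAA framework

We adopt the setting of [4]. Let $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ be the supports of $X$ and $Y$, with $\mathcal Y$ convex, and let $c:\mathcal Z\times\mathcal Y\to\mathbb R$. The model is

$$Y=f^*(X)+Q^*(X)\varepsilon,$$

where $Q^*$ is positive definite on $\mathcal X$, and $\varepsilon$ has mean zero and is independent of $X$. Problem (SP) becomes

$$v^*(x):=\min_{z\in\mathcal Z}g(z;x),\qquad g(z;x):=\mathbb E\,c\big(z,f^*(x)+Q^*(x)\varepsilon\big).$$

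The set $\mathcal Z\subset\mathbb R^{d_z}$ is nonempty and compact, and $g(\cdot;x)$ is finite and lower semicontinuous for almost every (a.e.) $x$. The set $S^*(x)$ of minimizers is therefore nonempty.

Given observations $(y^i,x^i)$, $i=1,\dots,n$, let $\varepsilon^i:=[Q^*(x^i)]^{-1}(y^i-f^*(x^i))$. The *full-information SAA* (FI-SAA), whose scenarios lie in $\mathcal Y$, has objective

$$g_n^*(z;x):=\frac1n\sum_{i=1}^n c\big(z,f^*(x)+Q^*(x)\varepsilon^i\big).$$

Let $\hat f_n$ and $\hat Q_n$ be estimates of $f^*$ and $Q^*$, with $\hat Q_n$ nonsingular, and let $\hat\varepsilon^i:=[\hat Q_n(x^i)]^{-1}(y^i-\hat f_n(x^i))$. The ER-SAA minimizes

$$\hat g_n(z;x):=\frac1n\sum_{i=1}^n c\Big(z,\operatorname{proj}_{\mathcal Y}\big(\hat f_n(x)+\hat Q_n(x)\hat\varepsilon^i\big)\Big)$$

over $\mathcal Z$. We write $\hat v_n(x)$ for its optimal value, $\hat S_n(x)$ for its solution set, and $\hat z_n(x)$ for a solution. As in [4], $\hat S_n(x)$ is assumed nonempty, and all functions and selections are assumed measurable.

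**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For an array $w=(w^1,\dots,w^n)$ of vectors or matrices, set

$$\|w\|_{n,p}:=\Big(\frac1n\sum_{i=1}^n\|w^i\|^p\Big)^{1/p},\qquad \|w\|_n:=\|w\|_{n,2}.$$

In these norms, $Q^*$ and $\varepsilon$ stand for the arrays $(Q^*(x^i))_i$ and $(\varepsilon^i)_i$. The norm $\|\cdot\|_{L^q}$ is taken in $x$ under the law of $X$, with the data held fixed. We write $\mathbb D(S,T):=\sup_{z\in S}\operatorname{dist}(z,T)$. Convergence and boundedness in probability are denoted by $\xrightarrow{p}$ and $O_p(1)$. Hypotheses and conclusions that involve $x$ are meant for a.e. $x$, and we usually suppress this argument.

## 3 Analysis of the empirical residuals-based SAA

Section 3.1 contains the deterministic part of the proof. Sections 3.2 and 3.3 deduce the asymptotic and finite sample guarantees, and Section 3.4 treats the jackknife. Assumptions 1–11 are those of [4], with the same numbers, restated in our notation.

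### 3.1 Preliminary results

Define

$$\begin{aligned}
a&:=f^*(x), & Q&:=Q^*(x), & A^i&:=[Q^*(x^i)]^{-1}, & u^i&:=y^i-f^*(x^i),\\
\hat a&:=\hat f_n(x), & \hat Q&:=\hat Q_n(x), & \hat A^i&:=[\hat Q_n(x^i)]^{-1}, & \hat u^i&:=y^i-\hat f_n(x^i).
\end{aligned}$$

The $i$th FI-SAA scenario is $a+QA^iu^i$. Before projection, the $i$th ER-SAA scenario is $\hat a+\hat Q\hat A^i\hat u^i$. We bound $\Delta_n:=\sup_{z\in\mathcal Z}|\hat g_n(z)-g(z)|$ in terms of

$$\begin{aligned}
s_n&:=\sup_{z\in\mathcal Z}|g_n^*(z)-g(z)| &&\text{(sampling error)},\\
e_n&:=\|\hat a-a\|+\|\hat Q-Q\|+\|\hat A-A\|_n+\|\hat u-u\|_n &&\text{(regression error)},\\
m_n&:=\max\{1,\|Q\|,\|A\|_n,\|u\|_n\} &&\text{(size of the true factors)}.
\end{aligned}$$

Since $\hat u^i-u^i=f^*(x^i)-\hat f_n(x^i)$, the last summand of $e_n$ is the root mean square error of $\hat f_n$ at the training points.

**Assumption 1.** There is a constant $L<\infty$ such that $c(z,\cdot)$ is $L$-Lipschitz on $\mathcal Y$ for every $z\in\mathcal Z$.

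**Lemma 1.** Under Assumption 1,

$$\Delta_n\le s_n+L(m_n+e_n)^2e_n.$$

*Proof.* Changing one factor at a time gives

$$\hat Q\hat A^i\hat u^i-QA^iu^i=(\hat Q-Q)\hat A^i\hat u^i+Q(\hat A^i-A^i)\hat u^i+QA^i(\hat u^i-u^i). \tag{1}$$

The projection onto $\mathcal Y$ is nonexpansive and fixes the FI-SAA scenarios. Averaging over $i$ and applying the Cauchy–Schwarz inequality therefore yields

$$\begin{aligned}
\Delta_n\le s_n+L\big(&\|\hat a-a\|+\|\hat Q-Q\|\,\|\hat A\|_n\|\hat u\|_n\\
&+\|Q\|\,\|\hat A-A\|_n\|\hat u\|_n+\|Q\|\,\|A\|_n\|\hat u-u\|_n\big).
\end{aligned}\tag{2}$$

By the triangle inequality, each of $1$, $\|Q\|$, $\|A\|_n$, $\|\hat A\|_n$, and $\|\hat u\|_n$ is at most $m_n+e_n$. ∎

The next lemma passes from objectives to solutions.

**Lemma 2.** We have $|\hat v_n-v^*|\le\Delta_n$, and $0\le g(\hat z)-v^*\le2\Delta_n$ for all $\hat z\in\hat S_n$. Moreover, for each $\eta>0$ there is a constant $\rho=\rho(\eta,x)>0$ such that $\Delta_n\le\rho$ implies $\operatorname{dist}(\hat z,S^*)<\eta$ for all $\hat z\in\hat S_n$.

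*Proof.* For $z^*\in S^*$,

$$v^*-\Delta_n\le g(\hat z)-\Delta_n\le\hat v_n\le\hat g_n(z^*)\le v^*+\Delta_n,$$

which gives the first two claims. On the compact set $\{z\in\mathcal Z:\operatorname{dist}(z,S^*)\ge\eta\}$, the lower semicontinuous function $g-v^*$ is positive, so it is at least some constant $3\rho>0$ there. If $\Delta_n\le\rho$, then $g(\hat z)-v^*\le2\rho$, and $\hat z$ lies outside this set. ∎

### 3.2 Consistency and asymptotic optimality

The hypotheses of [4] involve three moments, which are taken to be finite whenever they appear:

$$b_1:=\big(\mathbb E\|[Q^*(X)]^{-1}\|^2\big)^{1/2},\qquad b_2:=\big(\mathbb E\|Q^*(X)\|^4\big)^{1/4},\qquad b_3:=\big(\mathbb E\|\varepsilon\|^4\big)^{1/4}.$$

**Assumption 2.** $s_n\xrightarrow{p}0$.

**Assumption 3.** $\|A\|_n\xrightarrow{p}b_1$ and $\|Q^*\|_{n,4}\xrightarrow{p}b_2$.

**Assumption 4.** $\|\varepsilon\|_{n,4}\xrightarrow{p}b_3$.

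**Assumption 5.** Each of the four summands of $e_n$ tends to zero in probability.

We can now prove the main theorem.

**Theorem 3** ([4, Theorem 5]). Under Assumptions 1–5, for a.e. $x$,

$$\hat v_n(x)\xrightarrow{p}v^*(x),\qquad \mathbb D\big(\hat S_n(x),S^*(x)\big)\xrightarrow{p}0,\qquad \sup_{z\in\hat S_n(x)}g(z;x)\xrightarrow{p}v^*(x).$$

*Proof.* Since $u^i=Q^*(x^i)\varepsilon^i$, the Cauchy–Schwarz inequality gives

$$\|u\|_n\le\|Q^*\|_{n,4}\|\varepsilon\|_{n,4}. \tag{3}$$

Thus $m_n=O_p(1)$ by Assumptions 3 and 4. Because $s_n\xrightarrow{p}0$ and $e_n\xrightarrow{p}0$, Lemma 1 gives $\Delta_n\xrightarrow{p}0$. Lemma 2 then gives all three limits. ∎

**Remark 1.** Assumptions 3 and 4 enter, here and below, only through $m_n=O_p(1)$. If each observation has the law of $(Y,X)$, Markov's inequality gives this bound whenever

$$\mathbb E\|Y-f^*(X)\|^2<\infty\quad\text{and}\quad\mathbb E\|[Q^*(X)]^{-1}\|^2<\infty, \tag{4}$$

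whatever the dependence between observations. So (4) can replace both assumptions. The Appendix shows that neither condition in (4) can be dropped.

Rates follow in the same way.

**Theorem 4** ([4, Theorem 13]). Let Assumptions 1, 3, and 4 hold. Suppose $s_n=O_p(n^{-1/2})$ and $e_n=O_p(n^{-\alpha/2})$ for some $\alpha\in(0,1]$. Then $|\hat v_n-v^*|$, $|g(\hat z_n)-\hat v_n|$, and $g(\hat z_n)-v^*$ are $O_p(n^{-\alpha/2})$.

*Proof.* Each quantity is at most $2\Delta_n$, which is $O_p(n^{-\alpha/2})$ by Lemma 1. ∎

The hypothesis on $e_n$ is Assumption 15 of [4]. The hypothesis on $s_n$ is implied by Assumption 14 there, which asks that $\sqrt n(g_n^*-g)$ converge in distribution in $C(\mathcal Z)$.

For convergence on average over the covariates, fix $q\in[1,\infty]$. Let $\bar e_n$ and $\bar m_n$ be $e_n$ and $m_n$ with $\|\hat a-a\|$, $\|\hat Q-Q\|$, and $\|Q\|$ replaced by their $L^q$ norms.

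**Assumption 6.** $\|s_n\|_{L^q}\xrightarrow{p}0$.

**Assumption 7.** Each of the four summands of $\bar e_n$ tends to zero in probability.

**Theorem 5** ([4, Theorem 6]). Let Assumptions 1, 3, 4, 6, and 7 hold, and let $\|Q^*\|_{L^q}<\infty$. Then $\|\hat v_n-v^*\|_{L^q}\xrightarrow{p}0$ and $\|g(\hat z_n)-v^*\|_{L^q}\xrightarrow{p}0$.

*Proof.* Each summand in (2) has only one factor that depends on $x$. Taking $L^q$ norms therefore gives

$$\|\Delta_n\|_{L^q}\le\|s_n\|_{L^q}+L(\bar m_n+\bar e_n)^2\bar e_n.$$

As before, $\bar m_n=O_p(1)$, so the right side tends to zero in probability. Apply Lemma 2. ∎

### 3.3 Finite sample guarantees

For random variables $V_n$ and a constant $b$, write $V_n\preceq b$ if the following holds. For every $\kappa>0$ there are positive constants $K(\kappa)$ and $\beta(n,\kappa)$, with $\beta(n,\kappa)\to\infty$ as $n\to\infty$, such that

$$\mathbb P\{V_n>b+\kappa\}\le K(\kappa)e^{-\beta(n,\kappa)}\quad\text{for all }n.$$

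The constants may depend on $x$.

**Assumption 8.** $s_n\preceq0$, with $\beta(n,\kappa)$ proportional to $n$.

**Assumption 9.** $\|A\|_n\preceq b_1$ and $\|Q^*\|_{n,4}\preceq b_2$.

**Assumption 10.** $\|\varepsilon\|_{n,1}\preceq\mathbb E\|\varepsilon\|$ and $\|\varepsilon\|_{n,4}\preceq b_3$.

**Assumption 11.** Each of the four summands $V_n$ of $e_n$ satisfies $V_n\preceq0$.

We will not need the first half of Assumption 10.

**Theorem 6** ([4, Theorem 8]). Let Assumptions 1 and 8–11 hold. For a.e. $x$ and every $\eta>0$, there are positive constants $\Gamma(\eta,x)$ and $\gamma(n,\eta,x)$, with $\gamma(n,\eta,x)\to\infty$ as $n\to\infty$, such that

$$\mathbb P\big\{\operatorname{dist}(\hat z_n(x),S^*(x))\ge\eta\big\}\le\Gamma(\eta,x)e^{-\gamma(n,\eta,x)}\quad\text{for all }n.$$

*Proof.* Take $\rho$ from Lemma 2. For any $M\ge1$, let $\delta:=\min\{1,\rho/(1+L(M+1)^2)\}$. If $s_n\le\delta$, $e_n\le\delta$, and $m_n\le M$, then $\Delta_n\le\rho$ by Lemma 1. Hence

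$$\mathbb P\{\operatorname{dist}(\hat z_n,S^*)\ge\eta\}\le\mathbb P\{s_n>\delta\}+\mathbb P\{e_n>\delta\}+\mathbb P\{m_n>M\}. \tag{5}$$

Choose $M:=\max\{\|Q\|,\,b_1+1,\,(b_2+1)(b_3+1)\}$. By (3), $m_n>M$ forces $\|A\|_n>b_1+1$, $\|Q^*\|_{n,4}>b_2+1$, or $\|\varepsilon\|_{n,4}>b_3+1$. Likewise, $e_n>\delta$ forces one of its four summands to exceed $\delta/4$. Assumptions 8–11 thus bound the right side of (5) by a sum of eight terms $K_je^{-\beta_j(n)}$, with each $\beta_j(n)\to\infty$. Take $\Gamma:=\sum_jK_j$ and $\gamma:=\min_j\beta_j(n)$. ∎

The exponent $\gamma$ is the smallest of eight assumed exponents, so it grows linearly in $n$ whenever they all do.

**Remark 2.** Inequality (5) requires only Assumption 1, and it can be sharper than a bound that passes through fourth moments. Suppose the errors are i.i.d. standard normal, and $Q^*$ and its inverse are bounded on $\mathcal X$. Chernoff's bound gives $\mathbb P\{\|\varepsilon\|_n^2>t\}\le(2^{d_y/2}e^{-t/4})^n$, so $\mathbb P\{m_n>M\}\le e^{-n}$ for a large constant $M$. The right side of (5) then decays exponentially if the tails of $s_n$ and $e_n$ do. In contrast, the bound in the proof of [4, Lemma 7] contains a term that is at least

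$$\mathbb P\{\|\varepsilon\|_{n,4}>b_3+\kappa\}\ge\mathbb P\{\|\varepsilon^1\|>(b_3+\kappa)n^{1/4}\}=e^{-O(\sqrt n)}.$$

### 3.4 Analysis of the jackknife-based estimators

Let $\hat f_{-i}$ and $\hat Q_{-i}$ be the estimates computed without observation $i$. The *jackknife-based SAA* of [4] is obtained by setting

$$\hat A^i:=[\hat Q_{-i}(x^i)]^{-1},\qquad \hat u^i:=y^i-\hat f_{-i}(x^i).$$

Our proofs never use how the arrays $\hat A$ and $\hat u$ were produced. Theorems 3–6 therefore hold for this estimator, with $e_n$ and $\bar e_n$ computed from these arrays.

The *jackknife+-based SAA* also replaces $\hat a$ and $\hat Q$ in scenario $i$ by $\hat a^i:=\hat f_{-i}(x)$ and $\hat Q^i:=\hat Q_{-i}(x)$. Apply Hölder's inequality with exponents $(2,4,4)$ to each product in (1). This proves Lemma 1 with

$$\begin{aligned}
e_n&:=\|\hat a-a\|_{n,1}+\|\hat Q-Q\|_{n,2}+\|\hat A-A\|_{n,4}+\|\hat u-u\|_{n,4},\\
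m_n&:=\max\{1,\|Q\|,\|A\|_{n,4},\|u\|_{n,4}\}.
\end{aligned}$$

In place of (3), we have $\|u\|_{n,4}\le\|Q^*\|_{n,8}\|\varepsilon\|_{n,8}$. The proofs of Theorems 3, 4, and 6 now apply unchanged once the moment orders in Assumptions 3, 4, 9, and 10 are doubled.

These are the hypotheses used in Appendix D of [4], so we recover Theorems 16, 17, and 19 there. For Theorem 17 we include the hypothesis $s_n=O_p(n^{-1/2})$, which its statement does not list.

## 4 Conclusion and future work

The guarantees for the ER-SAA follow from the inequality $\Delta_n\le s_n+L(m_n+e_n)^2e_n$, whose proof consists of a telescoping identity and the Cauchy–Schwarz inequality. Limits give consistency, orders of magnitude give rates, and a union bound gives the finite sample guarantee.

We have not revisited the verification of the hypotheses for particular regression methods and stochastic programs, for which see Appendices E and F of [4]. It would be useful to know whether a similar product structure shortens the analysis of multistage residuals-based approximations.

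## Appendix: Neither second moment condition can be dropped

Let the data be i.i.d., let $X$ have support $\mathbb R$, and let $\varepsilon=\pm1$ with equal probabilities. Take $f^*\equiv0$, $Q^*(x)=e^x$, $c(z,y)=|y|$, and $\mathcal Z$ a single point. Then $\mathcal Y=\mathbb R$, $v^*(x)=e^x$, and $s_n=0$, so Assumptions 1 and 2 hold. The moments in (4) are $\mathbb Ee^{2X}$ and $\mathbb Ee^{-2X}$, and either can be infinite while the other is finite.

- If $\mathbb Ee^{2X}=\infty$, let $r_n:=\|u\|_n$, $\hat f_n:=0$, and $\hat Q_n(x):=(e^{-x}+r_n^{-3/2}e^x)^{-1}$.
- If $\mathbb Ee^{-2X}=\infty$, let $r_n:=\|A\|_n$, $\hat f_n(x):=-r_n^{-3/2}e^{-x}$, and $\hat Q_n:=Q^*$.

In either case, $r_n\to\infty$ almost surely by the strong law of large numbers. The estimates converge pointwise, and $\|\hat A-A\|_n+\|\hat u-u\|_n=r_n^{-1/2}$, so Assumption 5 holds. However, $\|\hat\varepsilon-\varepsilon\|_{n,1}=r_n^{-3/2}r_n^2=r_n^{1/2}$. Therefore

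$$\hat v_n(x)\ge\hat Q_n(x)\big(r_n^{1/2}-1\big)-|\hat f_n(x)|\longrightarrow\infty\quad\text{almost surely},$$

and the conclusion of Theorem 3 fails for every $x$.
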